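# On the timed languages of upper-bound invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed automaton with no guards and only upper-bound invariants can impose deadlines, but can never force a wait. Its language is therefore closed under speed-up. We ask whether the converse holds. Over finite words, we prove that a topologically closed timed regular language is definable with upper-bound invariants iff it is closed under *uniform* speed-up, and that an open one is definable iff it is closed under arbitrary speed-up. The main tool is a transformation computing the least over-approximation of any timed automaton by upper-bound invariants of a given granularity. Without silent transitions, its number of clocks is optimal up to a constant factor. The converse fails without a topological assumption, over infinite words with silent transitions, and uniformly in a parameter. Definability is PSPACE-complete for deterministic timed automata and undecidable in general. Separation by upper-bound invariants is PSPACE-complete for a given granularity and undecidable when the granularity is free.

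## I. Introduction

A real-time system that is correct on one platform may become incorrect on a faster one. The absence of such anomalies is a semantic property, studied for instance as time-robustness in [ACS10]. One way to write a timed specification that tolerates faster executions is to use deadlines only.

André, Lime and Ramparison [ALR19] introduced a formalism of this kind: parametric timed automata (PTAs) [AHV93] with no guards and only upper-bound invariants, written $\mathrm{PTA}_I^U$. They showed that unrestricted invariants can simulate guards. For $\mathrm{PTA}_I^U$, they obtained exact synthesis for reachability and undecidability of TCTL-emptiness. These results measure the formalism by the difficulty of its decision problems. They do not say *which timed languages it can express*. In particular, if a timed automaton (TA) tolerates speed-up, can its lower bounds always be eliminated?

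Earlier work approaches this question from two sides.

First, one-sided constraints have been used to obtain decidability, for parameters in L/U-PTAs [HRSV02] and for clocks in unilateral alternating automata [KMMP23]. These works deduce monotonicity from the syntax, whereas we want to recover the syntax from monotonicity.

Second, such converses are known in logic as preservation theorems. Lyndon's theorem [Lyn59] states that monotone first-order properties have positive definitions, and it fails over finite words [Kup21]. For nondeterministic finite automata the analogous statement is easy, since the automaton can guess a larger word while reading its input. A TA cannot do the same with a slower word, because its clocks measure the actual delays. Other semantic properties of TAs have been studied, notably closure under digitization [OW03] and deterministic separability [CLP20], but we know of no preservation theorem for upper bounds.

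**Contribution.** We prove such a theorem over finite words, for TAs with any number of clocks, with or without silent transitions.

We first transform any TA with integer constants into the least automaton with integer upper-bound invariants that accepts all its words (Theorem 1). We then show that this transformation is exact whenever an equivalent automaton with upper-bound invariants exists at all. For closed languages this happens precisely under closure by uniform speed-up, and for open languages precisely under closure by speed-up (Theorem 2). Three counterexamples delimit the result.

We also settle the associated definability and separation problems (Theorems 3 and 4). Finally, without silent transitions, eliminating lower bounds from a TA with $k$ clocks and maximal constant $M$ costs $\Theta(kM)$ clocks in the worst case (Theorems 1 and 5).

**Outline.** Section II gives the definitions. Section III presents the transformation, and Section IV the preservation theorem. Section V treats the decision problems. Section VI derives the lower bound on clocks from a streaming example, and Section VII concludes.

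## II. Preliminaries

### A. Timed automata and upper-bound invariants

A *timing* of length $n$ is a real sequence $t$ with $0=t_0\le t_1\le\dots\le t_n$. Its *delays* are the numbers $t_j-t_{j-1}$. A *timed word* is a sequence $(a_1,t_1)\cdots(a_n,t_n)$ where $t$ is a timing. Words are finite, except in Proposition 2.

A TA [AD94] has finitely many clocks and locations, and sets of initial and final locations. Each location has an invariant. Each edge has a guard, a set of clocks to reset, and a letter or the silent action $\epsilon$. Guards and invariants are conjunctions of constraints $x\bowtie c$, with ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c\in\mathbb Q_{\ge0}$.

A *run* is a path from an initial location together with a timing of its edges. Clocks start at $0$, guards must hold when edges fire, and invariants must hold throughout each stay. The run ends on entering its last location, and is accepting if that location is final. Its word is obtained by deleting the silent events. The accepted words form the *timed regular* language $\mathcal L(\mathcal A)$.

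A TA has *granularity* $N$ if its constants are multiples of $1/N$, and is *integral* if $N=1$. Every TA becomes integral by rescaling time. It is *deterministic* if it is $\epsilon$-free, has one initial location, and distinct edges with the same source and letter have disjoint guards.

**Definition 1.** A $\mathrm{TA}_I^U$ is a TA whose guards are all true and whose invariants only use constraints $x\lhd c$, with ${\lhd}\in\{<,\le\}$. A language is *definable* if some $\mathrm{TA}_I^U$ accepts it, with any granularity and possibly with silent edges.

These are the automata obtained by valuating the parameters of a $\mathrm{PTA}_I^U$. Several initial locations can be replaced by a single one with invariant $x\le0$ and outgoing silent edges.

### B. Speed-ups

Relations and operations on timings extend to timed words by keeping the letters fixed. When the letters are understood, we write $t\in K$ for a language $K$.

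**Definition 2.** A timing $t'$ is a *speed-up* of $t$ if each delay of $t'$ is at most the corresponding delay of $t$. It is a *uniform speed-up* if $t'=\mu t$ for some $\mu\in(0,1]$.

A language is *topologically closed* (resp. *open*) if, for each sequence of $n$ letters, its timings form a closed (resp. open) subset of the timings of length $n$. TAs with only non-strict (resp. strict) constraints are the standard examples. A timing is *generic* if no difference $t_j-t_i$ with $i<j$ is an integer.

### C. Types and regions

The *type* of a real $d$ is $[d]=(\lfloor d\rfloor+\lceil d\rceil)/2$. For every integer $c$,
$$d\lhd c\iff[d]\lhd c,\qquad [c\pm d]=c\pm[d].$$
Moreover, $[d']\le[d]$ implies $d'\le\lceil d\rceil$.

Write $t\approx t'$ if $[t_j-t_i]=[t'_j-t'_i]$ for all $i<j$. An *automorphism* is an increasing bijection $h$ of $\mathbb R_{\ge0}$ with $h(\tau+1)=h(\tau)+1$. Automorphisms preserve the types of differences, so they map runs of an integral TA to runs. If $t\approx t'$, the two timings have the same integer parts and the same order of fractional parts, so an automorphism maps $t$ to $t'$. Hence *the language of an integral TA is a union of $\approx$-classes*.

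We use the regions of [AD94] for a maximal constant $M\ge1$. For a region $r$ and a clock $x$, let $r(x)$ be the type of $x$ in $r$ if $x\le M$ there, and $\infty$ otherwise. Regions are compatible with guards and resets. If some valuation of $r$ reaches $r'$ by a possibly zero delay, then all do, and $r'$ is called a *time successor* of $r$.

### D. Problems

Input TAs are integral, and numbers are written in binary.

> **Definability problem.**
> Input: a TA $\mathcal A$.
> Problem: is $\mathcal L(\mathcal A)$ definable?

> **Separation problem.**
> Input: TAs $\mathcal A$ and $\mathcal B$.
> Problem: does some $\mathrm{TA}_I^U$ accept all words of $\mathcal A$ and no word of $\mathcal B$?

## III. The power of upper-bound invariants

Closing a language under speed-up does not preserve timed regularity (see Example 1). We therefore use a larger closure, which only compares what an invariant can observe.

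### A. A preorder preserved by invariants

**Definition 3.** Write $t'\preceq_N t$ if $[N(t'_j-t'_i)]\le[N(t_j-t_i)]$ for all $i<j$. The *hull* of a language $K$ is
$$H_N(K)=\{w'\mid w'\preceq_N w\text{ for some }w\in K\}.$$
We omit $N$ when $N=1$.

Thus $t'\preceq t$ means that $t'$ satisfies every integer upper bound $t_j-t_i\lhd c$, with $i<j$, that $t$ satisfies. Every speed-up $t'$ of $t$ satisfies $t'\preceq_N t$.

The following lemma handles silent events.

**Lemma 1.** *Let $t$ be a timing and $J$ a set of its indices containing $0$. Every timing $t'$ indexed by $J$ with $t'\preceq t|_J$ extends to a timing $t'\preceq t$ on all indices.*

*Proof.* For $d\ge0$, let $D(d)=\{d'\ge0\mid[d']\le[d]\}$. This is the least interval of the form $[0,c]$ or $[0,c)$, with $c\in\mathbb N$, that contains $d$. A sum of two such intervals has the same form, so
$$D(d_1+d_2)\subseteq D(d_1)+D(d_2).\tag{1}$$

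It suffices to add one index $m$ to $J$. We need a point $t'_m$ in all the intervals $t'_i+D(t_m-t_i)$ for $i<m$ in $J$, and $t'_j-D(t_j-t_m)$ for $j>m$ in $J$.

Two intervals of the first kind, with indices $i<i'$, both contain $t'_{i'}$. Two of the second kind, with indices $j<j'$, both contain $t'_j$. Two intervals of different kinds meet by (1), since $t'_j-t'_i\in D(t_j-t_i)$. Finitely many pairwise intersecting real intervals have a common point. ∎

**Lemma 2.** *If a $\mathrm{TA}_I^U$ of granularity $N$ accepts $K$, then $H_N(K)=K$. In particular, definable languages are closed under speed-up.*

*Proof.* Rescale so that $N=1$. Along a fixed path, the conditions for a timing to be a run have the form $t_j-t_i\lhd c$, with $i\le j$ and $c\in\mathbb N$. Let $w$ be the word of an accepting run with timing $t$, and let $w'\preceq w$. Lemma 1 extends the timing of $w'$ to some $t'\preceq t$, which satisfies the same conditions. ∎

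### B. Transforming regions into invariants

Let $\mathcal A$ be an integral TA with $k$ clocks and constants at most $M\ge1$. We may assume that it has no invariants: add to each guard the source invariant and the target invariant after reset, and discard the initial locations whose invariant fails at $\vec0$.

A *region path* is a sequence $\pi=(r_1,e_1)\cdots(r_m,e_m)$ such that:

- $e_1\cdots e_m$ leads from an initial to a final location;
- each $r_j$ is a time successor of $r_{j-1}^+$ and satisfies the guard of $e_j$.

Here $r_0^+$ is the region of $\vec0$, and $r_j^+$ is obtained from $r_j$ by the resets of $e_j$. A run *follows* $\pi$ if it takes each $e_j$ from a valuation in $r_j$. Every accepting run follows a region path, and every region path is followed by a run.

**Definition 4.** Let $0\le i<j\le m$, and let $x$ be a clock with $r_j(x)<\infty$ that is not reset by $e_{i+1},\dots,e_{j-1}$. Put $\alpha=r_i^+(x)$ and $\beta=r_j(x)$, so that $\alpha\le\beta$. The *deadline* $(i,j,x)$ of $\pi$ is the constraint
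$$\begin{cases}t_j-t_i\le\beta-\alpha&\text{if }\alpha,\beta\in\mathbb N,\\ t_j-t_i<\lceil\beta\rceil-\lfloor\alpha\rfloor&\text{otherwise.}\end{cases}\tag{2}$$

Arbitrarily many deadlines may be pending at once. However, for fixed $j$, $x$ and $\alpha$, the deadline with the least $i$ implies the others. One clock per pair $(x,\alpha)$ is therefore enough.

We define a $\mathrm{TA}_I^U$ $U(\mathcal A)$ with clocks $z_{x,\alpha}$, for $\alpha\in\{0,\frac12,1,\dots,M\}$.

- **Locations** are tuples $(\ell,r,S,\sigma)$. Here $\ell$ is a location of $\mathcal A$, $r$ is a region, and $S$ is a set of pairs $(x,\alpha)$ with $\alpha\le r(x)$. The component $\sigma$ announces the next step. It is either *stop*, or a pair $(r',e)$ where $e$ leaves $\ell$ and $r'$ is a time successor of $r$ satisfying the guard of $e$.
- A location is **initial** if $\ell$ is initial, $r=r_0^+$, and $S$ consists of all pairs $(x,0)$. It is **final** if $\ell$ is final and $\sigma=\textit{stop}$.
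- The **invariant** is true if $\sigma=\textit{stop}$. Otherwise it bounds $z_{x,\alpha}$ as in (2), for each $(x,\alpha)\in S$ with $\beta=r'(x)<\infty$.
- If $\sigma=(r',e)$, the **edges** carry the action of $e$. They move to the target of $e$ and to the region $r''$ obtained from $r'$ by the resets of $e$, with any new announcement. To update $S$, first delete all pairs whose clock is reset by $e$. Then, for each $x$ such that $r''(x)<\infty$ and $(x,r''(x))$ is absent, insert this pair and reset its clock $z_{x,r''(x)}$.

Accepting paths of $U(\mathcal A)$ correspond to region paths of $\mathcal A$. By induction, after step $j-1$ the set $S$ contains exactly the pairs $(x,r_i^+(x))$ of finite type, where $i$ ranges from the last reset of $x$ (or $0$) to $j-1$. For each pair in $S$, the clock $z_{x,\alpha}$ measures the time since the least such $i$.

An upper-bound invariant holds throughout a stay iff it holds at its end. Consequently, *the runs of $U(\mathcal A)$ along $\pi$ are exactly the timings that meet the deadlines of $\pi$*.

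**Example 1.** Let $K$ consist of the words $aaa$ with $t_3<2$ and $t_2-t_1>1$. Its closure under speed-up is given by $t_3<2$ and $t_1+(t_3-t_2)<1$. The second constraint cuts through $\approx$-classes at every granularity, so this closure is not timed regular.

In contrast, $H(K)$ is given by $t_3<2$, $t_1<1$ and $t_3-t_2<1$. To see where the last bound comes from, take the dates $(0.2,1.6,1.8)$ and a clock that is never reset. It has type $\frac32$ at both the second and the third event, and (2) yields $t_3-t_2<1$.

### C. Characterization of the transformation

Each deadline refers to a single clock of $\mathcal A$. Nevertheless, the deadlines together capture everything that a region path implies for $\preceq$.

**Lemma 3.** *A timing $t'$ meets the deadlines of $\pi$ iff $t'\preceq t$ for the timing $t$ of some run following $\pi$.*

*Proof.* ($\Leftarrow$) In a run following $\pi$, and with the notation of Definition 4, $t_j-t_i$ is the difference between a value of type $\beta$ and a value of type $\alpha$. So $t$ satisfies (2). Since (2) is an integer upper bound, $t'$ satisfies it too.

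($\Rightarrow$) We take every step as late as possible, or almost. Suppose that $t_0,\dots,t_{j-1}$ follow $\pi$ and satisfy the required inequalities between types. Call $t_j\ge t_{j-1}$ *admissible* if the valuation at that date lies in $r_j$. Admissible dates exist because $r_j$ is a time successor of $r_{j-1}^+$. We need one such that
$$[t'_j-t'_i]\le[t_j-t_i]\quad\text{for all }i<j.\tag{3}$$

*Case 1: $r_j(x)=\infty$ for every clock $x$.* All sufficiently large dates are admissible and satisfy (3).

*Case 2: $r_j(x)=\beta$ is an integer for some $x$.* Let $s<j$ be the index of the last reset of $x$, or $0$ if there is none. The only admissible date is $t_j=t_s+\beta$.

- For $s\le i<j$, put $\alpha=r_i^+(x)=[t_i-t_s]$. Then $[t_j-t_i]=\beta-\alpha$. The deadline $(i,j,x)$ says exactly that $[t'_j-t'_i]\le\beta-\alpha$, whether or not $\alpha$ is an integer.
- For $i<s$, the deadline $(s,j,x)$ gives $t'_j-t'_s\le\beta$. Hence
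$$[t'_j-t'_i]\le[t'_s-t'_i]+\beta\le[t_s-t_i]+\beta=[t_j-t_i].$$

*Case 3: some $r_j(x)$ is finite, and none is an integer.* The admissible dates form an interval whose supremum is not attained. At this supremum, some clock $x$ of finite type reaches $c=\lceil r_j(x)\rceil$. With $s$ defined as above, the supremum is $t_s+c$. Choose an admissible $t_j$ so close to it that
$$[t_j-t_i]=\lceil t_s+c-t_i\rceil-\tfrac12\quad\text{for all }i<j.$$
It remains to check that $t'_j-t'_i<\lceil t_s+c-t_i\rceil$.

- For $s\le i<j$, the right-hand side equals $c-\lfloor r_i^+(x)\rfloor$, so this is the deadline $(i,j,x)$.
- For $i<s$, the deadline $(s,j,x)$ gives $t'_j-t'_s<c$. Hence
$$t'_j-t'_i<(t'_s-t'_i)+c\le\lceil t_s-t_i\rceil+c.$$

This establishes (3) in all cases. ∎

**Theorem 1.** *Let $\mathcal A$ be an integral TA with $k$ clocks and constants at most $M\ge1$.*

1. *$U(\mathcal A)$ accepts $H(\mathcal L(\mathcal A))$, which is the least language of an integral $\mathrm{TA}_I^U$ containing $\mathcal L(\mathcal A)$.*
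2. *$U(\mathcal A)$ has $k(2M+1)$ clocks, and is $\epsilon$-free if $\mathcal A$ is.*
3. *With silent edges, an integral $\mathrm{TA}_I^U$ with $3k$ clocks accepts the same language.*

*Proof.* By Lemma 3, $U(\mathcal A)$ accepts the visible parts of the timings $t'\preceq t$, where $t$ ranges over accepting runs of $\mathcal A$. By Lemma 1, these form $H(\mathcal L(\mathcal A))$. Minimality follows from Lemma 2, and item 2 holds by construction.

For item 3, first reduce the maximal constant to $1$. Store the integer part of each clock in the location, saturating at $M+1$. A silent edge with guard $x=1$ resets $x$ and increments this integer. Each original edge requires all clocks to be less than $1$, and its guard is rewritten using the stored integers and the tests $x=0$ and $x>0$. Then apply $U$. ∎

## IV. A preservation theorem

### A. From speed-up to upper bounds

We first show that finer constants never help to define a language.

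**Lemma 4.** *Let $K$ be the language of an integral TA. If $H_N(K)=K$ for some $N$, then $H(K)=K$.*

*Proof.* Let $t\in K$ and $t'\preceq t$, and put $t(\lambda)=(1-\lambda)t+\lambda t'$. Each map $\lambda\mapsto[t_j(\lambda)-t_i(\lambda)]$ is monotone. For $i<j$ it is non-increasing, since $t'\preceq t$.

Fix $\lambda^*\in[0,1]$. Choose an automorphism $h$ that sends the fractional parts of $t(\lambda^*)$ into $[0,1/N)$. For $i<j$, let $d(\lambda)=h(t_j(\lambda))-h(t_i(\lambda))$. This function is continuous, and $[d(\lambda)]$ is non-increasing.

If $d(\lambda^*)$ is not an integer, then it is not a multiple of $1/N$, so $[Nd(\lambda)]$ is constant near $\lambda^*$. If $d(\lambda^*)$ is an integer $c$, then $[Nd(\lambda)]-Nc=[d(\lambda)]-c$ near $\lambda^*$.

Thus $h(t(\lambda_2))\preceq_N h(t(\lambda_1))$ for all $\lambda_1<\lambda_2$ in a neighborhood of $\lambda^*$. As $K$ is a union of $\approx$-classes, $t(\lambda_1)\in K$ implies $t(\lambda_2)\in K$ in this neighborhood. Compactness of $[0,1]$ gives $t'\in K$. ∎

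The next proof uses the classical method of crossing a hyperplane arrangement along a segment in general position. The point is that each crossing can be performed by a uniform speed-up.

**Lemma 5.** *Let $K$ be a set of timings of length $n$ that is a union of $\approx$-classes and is closed under uniform speed-up. Let $t\in K$ and $t'\preceq t$.*

1. *$t'$ is in the topological closure of $K$, and belongs to $K$ if it is generic.*
2. *If $K$ is closed under speed-up, then $\mu t'\in K$ for all $\mu\in(0,1)$.*

*Proof.* We first show that if $p\in K$ and $q\preceq p$ are both generic, then $q\in K$.

Call *walls* the hyperplanes $t_j-t_i=c$ of $\mathbb R^n$, with $i<j$ and $c$ a positive integer. The $\approx$-class of $q$ is open. Moving $q$ within it, we may assume that the segment $[p,q]$ meets no intersection of two distinct walls. Indeed, each such intersection has codimension at least two, so the excluded choices of $q$ lie in countably many hyperplanes.

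All delays are positive along the segment. Its $\approx$-class therefore changes only at its finitely many wall crossings. Since $q\preceq p$, each wall is crossed from $t_j-t_i>c$ to $t_j-t_i<c$.

Let $u$ be a crossing point. For small $\eta>0$, the timing $(1+\eta)u$ is in the class just before the crossing, and $(1-\eta)u$ is in the class just after it. The second is a uniform speed-up of the first. Membership in $K$ thus propagates from $p$ to $q$.

Now consider $t$ and $t'$. Every zero delay of $t$ is a zero delay of $t'$. Restrict $K$ to the timings in which these delays vanish, and merge the corresponding indices. This preserves the hypotheses, so we may assume that all delays of $t$ are positive. Put
$$p=(1-\eta)t\in K,\qquad q_\eta=(1-\eta)t'+\eta^2(0,1,\dots,n).$$
For small $\eta>0$ and $i<j$, their differences have respective types
$$\lceil t_j-t_i\rceil-\tfrac12\qquad\text{and}\qquad\max(1,\lceil t'_j-t'_i\rceil)-\tfrac12.$$
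Both timings are therefore generic, and $q_\eta\preceq p$. So $q_\eta\in K$.

Finally, $q_\eta$ tends to $t'$ as $\eta\to0$, and $q_\eta\approx t'$ for small $\eta$ if $t'$ is generic. This proves item 1. Item 2 holds because $\mu t'$ is a speed-up of $q_\eta$ when $\eta\le1-\mu$. ∎

We can now state the main result. By rescaling, it applies to TAs of any granularity.

**Theorem 2.** *Let $K$ be the language of finite words of an integral TA $\mathcal A$.*

1. *$K$ is definable iff $K=\mathcal L(U(\mathcal A))$.*
2. *If $K$ is topologically closed, then $K$ is definable iff it is closed under uniform speed-up.*
3. *If $K$ is open, then $K$ is definable iff it is closed under speed-up.*
4. *If $K$ is closed under uniform speed-up, then $\mathcal L(U(\mathcal A))$ lies between $K$ and its topological closure, and has the same generic words as $K$.*

*Proof.* Item 1 follows from Lemmas 2 and 4 and Theorem 1. Item 4 follows from Lemma 5 and Theorem 1. In items 2 and 3, necessity is Lemma 2. Sufficiency in item 2 follows from item 4.

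For sufficiency in item 3, let $t\in K$ and $t'\preceq t$. As $K$ is open, $t^+=t+\eta(0,1,\dots,n)$ belongs to $K$ for some $\eta>0$. We claim that $t'/\mu\preceq t^+$ for $\mu<1$ close enough to $1$. A non-integer difference $t'_j-t'_i$ keeps its type under this scaling. If $t'_j-t'_i$ is an integer $c$, its new type is at most $c+\frac12$, while $t_j^+-t_i^+>t_j-t_i\ge c$. This proves the claim.

Lemma 5 now gives $t'=\mu(t'/\mu)\in K$. Hence $H(K)=K$, and Theorem 1 applies. ∎

In particular, a topologically closed timed regular language that tolerates scaling all delays by a common factor also tolerates shortening them independently. Also, if the language of an $\epsilon$-free TA is definable, then it is definable without silent edges.

### B. Limits of the preservation theorem

Uniform speed-up is insufficient in item 3, as the language $\{(a,\tau)\mid\tau>0\}$ shows. Three further extensions fail as well.

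**Proposition 1.** *Some deterministic TA has a language that is closed under speed-up but not definable.*

*Proof.* Take the words $aaa$ such that $t_3<2$, or $t_3=2$ and $t_2-t_1\ge1$. Every proper speed-up of such a word has $t_3<2$. However, $(0.5,1.5,2)$ is accepted and $(0.6,1.4,2)\preceq(0.5,1.5,2)$ is not. Apply item 1 of Theorem 2. ∎

**Proposition 2.** *Over time-divergent infinite words, some Büchi TA with silent edges and only strict constraints has a language that is closed under speed-up, but is accepted by no Büchi $\mathrm{TA}_I^U$, even with silent edges.*

*Proof.* Let $K$ consist of the words $(a,s_0)(b,t_0)(a,s_1)(b,t_1)\cdots$ such that $t_{n+1}-t_n<1$ for all $n$, and at least one of the following holds:

- (i) $s_{n+1}-s_n<1$ for some $n$;
- (ii) $\inf_n(t_n-s_n)>0$.

When (i) fails, $s_n-n$ is non-decreasing and $t_n-n$ is decreasing. They converge to limits $\sigma\le\tau$, and (ii) means $\sigma<\tau$.

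*Recognition.* The automaton checks the condition on the $t_n$. In addition, it either checks (i), or guesses silent events $s_n\le\alpha_n<\beta_n\le t_n$ with $\alpha_{n+1}-\alpha_n<1$ and $\beta_{n+1}-\beta_n>1$. Such events imply (ii). Conversely, if (i) fails and (ii) holds, choose $\alpha_n-n$ decreasing and $\beta_n-n$ increasing inside $(\sigma,\tau)$, with $\alpha_0<\beta_0$.

*Closure.* Let $w'$ be a speed-up of $w\in K$. It satisfies the condition on the $t_n$. If it violates (i), so does $w$. The time removed between $s_n$ and $s_{n+1}$ is then at most $s_{n+1}-s_n-1$, which tends to $0$. So $\lim(t_n-s_n)$ is unchanged, and $w'$ satisfies (ii).

*Non-definability.* Suppose that a Büchi $\mathrm{TA}_I^U$ of granularity $N$ accepts $K$. Define
$$f\Big(\frac{m+y}N\Big)=\frac{m+y^{m+1}}N\qquad(m\in\mathbb N,\ 0\le y<1).$$
This map is strictly increasing, fixes $0$, and satisfies $f(d+1/N)\le f(d)+1/N$. It therefore preserves all upper bounds of granularity $N$, and maps accepting runs to accepting runs.

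Take $s_n=n$ and $t_n=n+\theta_n/N$, with $\theta_n$ strictly decreasing from $\frac12$ towards $\frac14$. This word is in $K$. Its image has $f(s_n)=n$ and $f(t_n)-n\to0$, so it is not in $K$, a contradiction. ∎

**Proposition 3.** *Some PTA with one parameter $p$ and silent edges has a definable language at every valuation, increasing with $p$, although no single $\mathrm{PTA}_I^U$ has the same language at every valuation.*

*Proof.* Let $K_p=\{(a,\tau)\mid\tau\le\lfloor p\rfloor\}$, for $p\in\mathbb Q_{\ge0}$. A PTA accepts it by resetting a clock $y$ silently when $y=1$. After reading $a$, it finishes with a silent edge guarded by $y=0\wedge x\le p$, where $x$ is never reset.

Suppose that a $\mathrm{PTA}_I^U$ accepts $K_p$ for every $p$. Its bounds have the form $d$ or $p+d$, with $d\in\mathbb Z$ [ALR19]. Choose an integer $P\ge1$ with $P+d>1$ for all parametric bounds, and take a run with timing $t$ accepting $(a,P)$ at $p=P$.

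For $0<\lambda<1/P$, we have $(1-\lambda)(P+d)<P-\lambda+d$. So $(1-\lambda)t$ is an accepting run at $p=P-\lambda$. It reads $a$ at time $(1-\lambda)P>P-1=\lfloor P-\lambda\rfloor$, a contradiction. ∎

## V. Definability and separation

We use three known facts about TAs over finite words. Emptiness is PSPACE-complete and universality is undecidable, already without silent edges [AD94]. For $\epsilon$-free TAs, inclusion in a one-clock TA is decidable [OW04].

The automaton of item 3 of Theorem 1 has $3k$ clocks and locations of polynomial description size, and its edges can be generated in polynomial space. The region graph of its product with another TA can thus be explored in polynomial space.

### A. Definability

**Theorem 3.** *Definability is PSPACE-complete for deterministic TAs, decidable for $\epsilon$-free one-clock TAs, and undecidable for $\epsilon$-free TAs.*

*Proof.* By Theorem 2, we must test $\mathcal L(U(\mathcal A))\subseteq\mathcal L(\mathcal A)$. For one clock, this is decidable by [OW04]. For deterministic $\mathcal A$, complete and complement $\mathcal A$ on the fly, and test emptiness of its product with the $3k$-clock automaton.

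For hardness, take an instance of emptiness with one initial location, and make it deterministic by giving each edge its own letter. Append a fresh letter that must come at least one time unit after the previous event. The resulting language is either empty, hence definable, or not closed under speed-up.

For undecidability, we reduce from universality, in the manner of [Fin06]. Given $\mathcal A$, consider the words consisting of a fresh letter $(\sharp,\tau)$ followed by a word $w$ shifted by $\tau$, such that $\tau\ge1$ or $w\in\mathcal L(\mathcal A)$. If $\mathcal A$ is universal, this language has no timing condition and is definable. Otherwise it is not closed under speed-up. ∎

### B. Separation

Granularity is irrelevant to definability by Lemma 4. For separation, it makes the difference between decidability and undecidability.

**Theorem 4.** *Separation is PSPACE-complete when the granularity $N$ of the separator is part of the input. When the granularity is free, it is undecidable for TAs with silent edges, even for a fixed $\mathcal B$.*

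*Proof.* By Theorem 1 and rescaling, a separator of granularity $N$ exists iff
$$H_N(\mathcal L(\mathcal A))\cap\mathcal L(\mathcal B)=\emptyset.\tag{4}$$
This can be tested in polynomial space. Hardness follows from emptiness, by taking $\mathcal B$ universal.

For undecidability, consider deterministic two-counter machines started at zero, with an accepting and a rejecting halting state. No recursive set contains all accepting machines and no rejecting machine. We encode counters by wrapping clocks, as in [HKPV98], and use speed-up to compare lengths.

*The automaton $\mathcal B$.* A *block* consists of three events *start*, *mark* and *end*, with *end* exactly $8$ time units after *start*. Its *split* is the delay from *start* to *mark*. The automaton $\mathcal B$ accepts sequences of pairs of blocks, with no delay before or between blocks, in which the two blocks of each pair have equal splits. To check this, it tests that their marks are $8$ time units apart.

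*The automaton $\mathcal A$.* A clock that is silently reset whenever it reaches $8$ stores a *position* in $[0,8)$, namely the time modulo $8$ at which it is zero. One clock stores position $0$, and one clock per counter stores a position $u$, initially $4$. A spare clock can be reset nondeterministically to guess a new position. The intended encoding of the counter value $c$ is $u=4\cdot2^{-c}$.

Given stored positions $p\le q$, the automaton can *emit* $(p,q)$ as follows. It waits for position $p$ and reads *start*, reads *mark* on reaching $q$, and reads *end* $8$ time units after *start*. This block has split $q-p$. The instructions are simulated as follows.

- **Zero test.** Take the zero branch iff $u>3$.
- **Increment.** Guess $u'\in[0,u]$, emit $(0,u')$ and $(u',u)$, and replace $u$ by $u'$.
- **Decrement** (after a failed zero test). Guess $u'\in[u,8)$, emit $(0,u)$ and $(u,u')$, and replace $u$ by $u'$.

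Replacing $u$ by $u'$ exchanges the roles of two clocks. The automaton accepts only in the accepting state of the machine.

*If the machine accepts,* the exact simulation produces a word whose paired blocks have equal splits. Removing the time outside the blocks gives a speed-up accepted by $\mathcal B$. By Lemma 2, no separator exists.

*If the machine rejects* after $T$ steps, let $N=2^{T+1}$. Suppose that $w\in\mathcal L(\mathcal A)$, $w'\in\mathcal L(\mathcal B)$ and $w'\preceq_N w$. If corresponding blocks have splits $\sigma$ and $\sigma'$, then
$$\sigma'<\sigma+1/N\qquad\text{and}\qquad8-\sigma'<8-\sigma+1/N.$$
So paired splits in $w$ differ by less than $2/N$.

In an accepting run on $w$, increments thus satisfy $|u'-u/2|<1/N$, and decrements satisfy $|u'-2u|<2/N$. As long as the run follows the machine, the largest encoding error after $n$ steps satisfies $e_0=0$ and $e_{n+1}\le2e_n+2/N$. Hence $e_n\le(2^{n+1}-2)/N<1$ for $n\le T$.

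Exact encodings are either $4$ or at most $2$, so every zero test is answered correctly. The run therefore reaches the rejecting state, a contradiction. Thus (4) holds and a separator exists. ∎

## VI. Case study: streams with bounded lag

We show on a simple specification that the additional clocks of Theorem 1 are necessary.

**Description.** A server sends $k\ge1$ streams in round-robin order, each consisting of packets $0,\dots,n$, with $n\ge1$. Packet $i$ of stream $s$ is the event $(i,s)$, at date $t_{i,s}$. Events occur in lexicographic order. The nominal rate of a stream is one packet per time unit, and over any window it may lose at most one time unit:
$$t_{j,s}-t_{i,s}\le j-i+1\qquad(0\le i<j\le n,\ 1\le s\le k).$$
Call this language $K_{k,n}$. It is topologically closed and closed under speed-up.

**A model with lower bounds.** A deterministic TA accepts $K_{k,n}$ with $k$ clocks and maximal constant $M=n+1$. For each stream $s$, it stores an index $i$ minimizing $t_{i,s}-i$ so far, and its clock $x_s$ measures the time since $(i,s)$. At $(j,s)$, with $j\ge1$, it requires $x_s\le j-i+1$. It keeps $i$ if $x_s\ge j-i$. Otherwise it replaces $i$ by $j$ and resets $x_s$. By Theorem 2, $K_{k,n}$ is definable.

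**Theorem 5.** *Every $\epsilon$-free $\mathrm{TA}_I^U$ accepting $K_{k,n}$ has at least $kn=k(M-1)$ clocks, whatever its granularity and number of locations.*

*Proof.* Let $N$ be its granularity, and let $0<\eta<1/(N(k+1)(n+1))$. The timing
$$t_{i,s}=i+(s(n+1)+i)\eta\quad(i<n),\qquad t_{n,s}=t_{0,s}+n+1$$
belongs to $K_{k,n}$. Fix a path accepting it.

Move one event $(i,s)$, with $i<n$, earlier by $(i+\frac12)\eta$. The order of events and their integer parts are unchanged. The new word is outside $K_{k,n}$, since $t_{n,s}-t_{i,s}$ becomes $n-i+1+\eta/2$. So some constraint of the path is now violated. It must bound a difference starting at $(i,s)$, as no other difference increases.

In both words, all events have fractional parts in $(0,1/N)$. A constraint of granularity $N$ can therefore change its truth value only if the order of the two fractional parts changes. Among the events after $(i,s)$, this happens only for $(n,s)$.

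Hence some clock is reset at $(i,s)$, and is not reset again before $(n,s)$. Just before event $(n,1)$, each of the $kn$ earlier events is thus the last reset of some clock. These clocks are distinct. ∎

For $k=1$, the number of clocks grows from one to at least $n$ when lower bounds are forbidden. With silent edges, three clocks suffice by Theorem 1.

## VII. Conclusion

Among the topologically closed or open timed regular languages of finite words, upper-bound invariants express exactly those that tolerate speed-up. A single effective transformation removes the lower bounds whenever this is possible, and otherwise gives the best over-approximation at the same granularity. Without silent edges, its cost in clocks is optimal up to a constant factor.

**Future work.** Proposition 2 uses silent edges, and we do not know whether a preservation theorem holds for $\epsilon$-free Büchi TAs with only strict, or only non-strict, constraints. In view of Proposition 3, it also remains to characterize the parametric families of languages that a single $\mathrm{PTA}_I^U$ can define.
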